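# A BRANCHING PROCESS PROOF OF THE BAHADUR–KIEFER LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the sharp almost sure lower bound in Kiefer's theorem on the uniform Bahadur–Kiefer process by iterating the empirical distribution function. After Poissonization, the gaps between the iterates form a critical branching process, and one exponential estimate for that process gives the result. No limit theorem for empirical or quantile processes is needed.

*AMS 2020 subject classifications.* 62G30, 60F15, 60J80.

*Key words and phrases.* Bahadur–Kiefer process, Galton–Watson process, Poissonization, strong law.

---

Consider independent random variables $U_1,U_2,\ldots$, each uniform on $(0,1)$. The first $n$ of them have empirical distribution and quantile functions

$$F_n(t)=\frac1n\#\{i\le n:U_i\le t\},\qquad Q_n(t)=\inf\{s\in[0,1]:F_n(s)\ge t\},\qquad 0\le t\le1.$$

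The empirical, quantile and Bahadur–Kiefer processes are, respectively,

$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \beta_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n=\alpha_n+\beta_n.$$

The study of $R_n$ began with Bahadur (1966). With $\|\cdot\|$ denoting the supremum norm on $[0,1]$, the central result is

$$\lim_{n\to\infty}\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}=1\quad\text{a.s.}\tag{1}$$

Kiefer [(1970), Theorem 1A] obtained this limit in probability. The almost sure upper bound is due to Shorack (1982), and the almost sure lower bound to Deheuvels and Mason (1990), who used a strong approximation.

Einmahl (1996) gave a much shorter proof of the lower bound, the simplest earlier one we know of. It rests on Kiefer's law of the iterated logarithm for $\|R_n\|$, Mogul'skii's liminf law for $\|\alpha_n\|$ and two strong laws for the oscillation modulus of $\alpha_n$. These reduce the problem to a conditional estimate on a grid, which is completed with inequalities of Mallows, of Kolmogorov and of Dvoretzky, Kiefer and Wolfowitz. Conditioning, followed by Poissonization and a second moment argument, also underlies the recent lower bounds of Ahidar-Coutrix (2026) for directional quantiles.

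This note gives a simpler proof of the result in Einmahl (1996), namely

$$\liminf_{n\to\infty}\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\ge1\quad\text{a.s.}\tag{2}$$

As in that paper, (1) then follows from Shorack's upper bound, which is neither used nor reproved here. Our proof needs none of the seven tools just listed. It takes for granted only Stirling's bound for $x!$ and the central limit theorem for Poisson variables.

From the earlier proofs we keep the idea of seeking a large increment of $\alpha_n$ where $|\alpha_n|$ is nearly maximal. The difficulty is that the relevant intervals have random lengths. Instead of approximating these lengths, we follow the orbit $u,\ F_n(u),\ F_n(F_n(u)),\ldots$, whose successive gaps are exactly the lengths in question. After Poissonization the gaps are the generation sizes of a branching process, and $\|R_n\|$ bounds every decrease from one generation to the next. The process must die out, and it is very unlikely to do so without a large decrease.

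The coding of a branching process by an iterated random walk is well known as the discrete Lamperti transformation; see Caballero, Pérez Garmendia and Uribe Bravo (2013). Chassaing and Marckert (2001) used a closely related correspondence in the opposite direction, deriving results on the width of random trees from empirical process theory.

We begin with three standard facts and their proofs. Throughout, $X_g$ is a Poisson variable with mean $g$, and $X_0=0$.

**FACT 1** (Stirling). *For integers $1\le x\le g$,*

$$P(X_g=x)\ge\frac1{e\,x^{1/2}}\exp\Big(-\frac{(g-x)^2}{2x}\Big).$$

This follows from $x!\le e\,x^{1/2}(x/e)^x$ and $\log(1+v)\ge v-v^2/2$, with $v=(g-x)/x$.

For fixed $n$ and integers $0\le k\le n$, put

$$N(k)=nF_n(k/n),\qquad D(k)=N(k)-k.$$

We write $P^*$ for the law under which $N(0)=0,N(1),N(2),\ldots$ is instead a random walk with independent Poisson(1) increments, still with $D(k)=N(k)-k$.

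**FACT 2** (Poissonization). *If the event $A$ is determined by $N(0),\ldots,N(n)$, then*

$$P(A)\le e\,n^{1/2}P^*(A).$$

Indeed, independent Poisson variables conditioned on their sum are multinomial, so $P(A)=P^*(A\mid N(n)=n)$. Now apply Fact 1 with $x=g=n$.

By the *branching process* we mean the Markov chain on $\{0,1,2,\ldots\}$ that moves from $g$ to a state distributed as $X_g$.

**FACT 3** (Discrete Lamperti transformation). *Fix integers $k,h\ge1$, and set*

$$k_0=k,\qquad k_{j+1}=N(k_j),\qquad Z_j=k_{j+1}-k_j=D(k_j).$$

*Under $P^*$, given $D(k)=h$, the sequence $(k_j)$ is nondecreasing and $(Z_j)$ is the branching process started at $h$.*

The first claim holds because $k_1>k_0$ and $N$ is nondecreasing. For the second, the event that $k_0,\ldots,k_{j+1}$ take prescribed nondecreasing values depends only on the walk up to time $k_j$. On this event, $Z_{j+1}=N(k_j+Z_j)-N(k_j)$ is the sum of the next $Z_j$ increments.

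From now on, fix $c\in(0,1)$ and write

$$b_h=c\,(2h\log h)^{1/2}.$$

Our one estimate is a variant of the classical exponential bound for ruin probabilities.

**LEMMA.** *Let $q_h$ be the probability that the branching process started at $h$ reaches $0$ without ever exceeding $h$ and without ever decreasing by more than $b_h$ in one step. Then, for all large $h$,*

$$q_h\le\exp\big(-h^{(1-c)/3}\big).$$

**PROOF.** Write $b=b_h$ and let

$$p=\min_{ch<g\le h}P(X_g<g-b),$$

the minimum being over integers. Summing Fact 1 over the $\lfloor h^{1/2}\rfloor$ largest integers $x<g-b$ gives, as $h\to\infty$,

$$p\ge\frac{\lfloor h^{1/2}\rfloor}{e\,h^{1/2}}\exp\Big(-\frac{(b+h^{1/2})^2}{2(ch-b-h^{1/2})}\Big)=h^{-c+o(1)}.\tag{3}$$

Put $\theta=(p/h)^{1/2}$. For $ch<g\le h$,

$$Ee^{\theta(g-X_g)}=\exp\big(g(e^{-\theta}-1+\theta)\big)\le e^{h\theta^2/2}=e^{p/2}\le1+p.$$

The event $\{X_g<g-b\}$ contributes at least $p$ to this expectation. Hence

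$$E\big[e^{\theta(g-X_g)};\,X_g\ge g-b\big]\le1.\tag{4}$$

Let $u_m(g)$ be the probability that the process started at $g$ reaches $0$ within $m$ steps, never exceeding $h$ and never decreasing by more than $b$ in one step. We claim that

$$u_m(g)\le e^{\theta(ch-g)}\qquad\text{for all } m,g\ge0.$$

If $g\le ch$ the right side is at least $1$, and if $g>h$ the left side is $0$. For the remaining $g$ we have $u_0(g)=0$, and induction on $m$ together with (4) gives

$$u_{m+1}(g)=E\big[u_m(X_g);\,X_g\ge g-b\big]\le E\big[e^{\theta(ch-X_g)};\,X_g\ge g-b\big]\le e^{\theta(ch-g)}.$$

This proves the claim. Taking $g=h$ and letting $m\to\infty$, we obtain $q_h\le\exp(-(1-c)(ph)^{1/2})$. The lemma now follows from (3). $\square$

**PROOF OF (2).** Put

$$H=\max_{0\le k\le n}|D(k)|,\qquad r=n^{1/2}\|R_n\|.$$

Let $0\le i\le n$ and $t=F_n(i/n)=N(i)/n$. The definition of $Q_n$ gives $Q_n(t)\le i/n$, so

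$$-r\le nF_n(t)+nQ_n(t)-2nt\le N(N(i))+i-2N(i).$$

In other words,

$$D(i)-D(N(i))\le r,\qquad 0\le i\le n.\tag{5}$$

We will show that the events

$$B_n=\{H\ge n^{c/2},\ r\le b_H\}\qquad\text{and}\qquad C_n=\{H<n^{c/2}\}$$

have summable probabilities.

For $B_n$, we first fix the sign of the extreme value of $D$. Replacing every $U_i$ by $1-U_i$ almost surely turns $D(k)$ into $-D(n-k)$, and turns $R_n(t)$ into $-R_n(1-t)$ for all but finitely many $t$. Omitting finitely many points does not change $\|R_n\|$: we have $R_n(0)=0$ and $R_n(1)=R_n(1-)$, and every other value lies between its one-sided limits because $F_n+Q_n$ is monotone. Thus the reflection preserves $H$ and $r$, and

$$P(B_n)\le2P\big(B_n\cap\{\max_k D(k)=H\}\big).$$

By (5), the event on the right is contained in the union, over integers $1\le k\le n$ and $n^{c/2}\le h\le n$, of the events

$$A_{k,h}=\Big\{N(n)=n,\quad D(k)=h=\max_{0\le i\le n}D(i),\quad \max_{0\le i\le n}\big(D(i)-D(N(i))\big)\le b_h\Big\}.$$

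Each of these is determined by $N(0),\ldots,N(n)$. On $A_{k,h}$ the nondecreasing sequence $(k_j)$ of Fact 3 is bounded by $n$, since $N(n)=n$. It is therefore eventually constant, and $(Z_j)$ reaches $0$. Also, for every $j$,

$$Z_j=D(k_j)\le h,\qquad Z_j-Z_{j+1}=D(k_j)-D(N(k_j))\le b_h.$$

So $P^*(A_{k,h})\le q_h$ by Fact 3. There are at most $n^2$ pairs $(k,h)$, and Fact 2 and the lemma yield, for large $n$,

$$P(B_n)\le2e\,n^{5/2}\exp\big(-n^{c(1-c)/6}\big).\tag{6}$$

Next let $m=\lceil n^c\rceil$. On $C_n$ we have

$$|D(im)-D((i-1)m)|\le2m^{1/2},\qquad i=1,\ldots,\lfloor n/m\rfloor.$$

Under $P^*$ these events are independent. Each has probability $P(|X_m-m|\le2m^{1/2})$, which tends to $0.954\ldots$ by the central limit theorem. By Fact 2, for large $n$,

$$P(C_n)\le e\,n^{1/2}(0.96)^{\lfloor n/m\rfloor}.\tag{7}$$

The bounds (6) and (7) are summable. By the Borel–Cantelli lemma, almost surely for all large $n$ we have $H\ge n^{c/2}$ and

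$$r>c\,(2H\log H)^{1/2}\ge c^{3/2}(H\log n)^{1/2}.$$

Finally, $n^{1/2}\|\alpha_n\|\le H+1$ because $F_n$ is monotone. For these $n$, therefore,

$$\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}\ge\frac{r}{((H+1)\log n)^{1/2}}\ge\frac{c^{3/2}}{(1+n^{-c/2})^{1/2}}.$$

Letting $n\to\infty$, and then $c\uparrow1$ along a sequence, gives (2). $\square$

**REMARK.** The proof is quantitative. By (6) and (7), for each $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, for all large $n$, the ratio in (2) is below $1-\varepsilon$ with probability at most $\exp(-n^\eta)$. In particular, (2) holds for every triangular array whose $n$th row consists of $n$ independent uniform variables on $(0,1)$, whatever the dependence between rows.
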